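# The relaxation time of the blocked Gibbs sampler for ε-NGG mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ε-NGG process keeps only the jumps of a generalized gamma process that exceed a threshold ε, so that mixture models can be fitted by a blocked Gibbs sampler. We study how long this sampler takes to converge. We consider exponential family kernels on a compact parameter set, a base measure giving polynomial mass to small balls, and fixed σ∈(0,1) and κ>0. The n observations are arbitrary, subject to a bound on one empirical exponential moment. For constant ε, the logarithm of the relaxation time is $2\sqrt{n\varepsilon}$. For a uniform prior on ε, it is $(2+1/\sigma)\{\kappa n^\sigma/\Gamma(1-\sigma)\}^{1/(1+2\sigma)}$. Both formulas hold up to a polylogarithmic error, and neither involves the data or the kernel. For deterministic thresholds bounded below by a power of 1/n, the relaxation time is quasi-polynomial if and only if nε is at most polylogarithmic.

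**Keywords:** Bayesian nonparametric mixture models, normalized generalized gamma process, a priori truncation, spectral gap, canonical paths, necklace splitting.

## 1 Introduction

The goal of this work is to find the number of iterations needed by the blocked Gibbs sampler of Argiento, Bianchini and Guglielmi (2016), henceforth ABG. They approximate the normalized generalized gamma (NGG) process by deleting the jumps below a threshold ε, which is either fixed or given a prior. The approximation has a finite but random number of atoms, and their sampler updates this number without reversible jump moves. A related construction underlies the samplers of Argiento and De Iorio (2022).

Theory for a priori truncation has concentrated on approximation error; see Ishwaran and James (2001) and Campbell et al. (2019). Computational cost is usually measured per iteration, as in the analysis of slice samplers by Franzolini and Gaffi (2026). By this measure a large threshold is cheap. ABG report such savings, but also observe that their chain can get stuck when ε is large.

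Less is known about the number of iterations, because mixture posteriors can have many modes. Tosh and Dasgupta (2014) construct data sets on which a Gibbs sampler for a finite Gaussian mixture is slow. Mou et al. (2019) prove polynomial mixing of a specially designed chain for a symmetric two-component power posterior. Ascolani et al. (2026) compare the asymptotic variances of several samplers, and derive scaling limits when the target is the prior of a finite mixture. We know of no matching bounds, for general data, when the number of components is unknown.

We give such bounds for the ε-NGG sampler, with σ and κ fixed, under the compactness and moment assumptions (A1)–(A3) below. For constant ε, the relaxation time is $\exp\{2\sqrt{n\varepsilon}+\mathrm{polylog}(n)\}$, however many modes the posterior has. The same leading exponent governs the autocorrelation time of the number of clusters in equilibrium. A uniform prior on ε lowers the exponent from order $n^{1/2}$ to order $n^{\sigma/(1+2\sigma)}$, again with an explicit constant. The choice ε=1/n makes the sampler quasi-polynomial.

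The exponent has a simple interpretation. If the total mass is T, a new atom has weight at least about ε/T, and at birth it must be missed by all n observations. This costs $e^{-n\varepsilon/T}$. Raising the total mass to T costs $e^{-T}$, and the minimum of $T+n\varepsilon/T$ is $2\sqrt{n\varepsilon}$. The main work is to prove that no other obstacle is substantially larger.

For this we use canonical paths with the complementary encoding of Jerrum and Sinclair (1989). As in Morris and Sinclair (2004), the paths must keep several linear statistics balanced. We achieve this by necklace splitting (Hobby and Rice, 1965; Alon, 1987). We also use the concavity of the mixture log-likelihood (Lindsay, 1983) and moment matching (Ghosal and van der Vaart, 2001).

Section 2 introduces the model and Section 3 states the results. Section 4 proves the lower bounds, and Sections 5–7 prove the upper bounds. Section 8 lists what remains open. One technical reduction is proved in the Appendix.

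## 2 ε-NGG mixtures and the blocked Gibbs sampler

Fix σ∈(0,1) and κ>0, and take the tilting parameter equal to one, as ABG do. Put $c=\kappa/\Gamma(1-\sigma)$, $\rho(s)=cs^{-1-\sigma}e^{-s}$, and
$$
\Lambda_{\varepsilon,u}=\int_\varepsilon^\infty e^{-us}\rho(s)\,ds,\qquad \Lambda_\varepsilon=\Lambda_{\varepsilon,0},\qquad \Lambda^*_\varepsilon=\frac c\sigma\,\varepsilon^{-\sigma}.
$$
Then $0\le\Lambda^*_\varepsilon-\Lambda_\varepsilon\le\kappa/\sigma$ and $\Lambda_{\varepsilon,u}\le\Lambda_\varepsilon e^{-u\varepsilon}$. We always write $v=1+u$.

Given ε, let $\mu=\sum_{j=1}^NJ_j\delta_{\tau_j}$. Here N−1 is Poisson with mean $\Lambda_\varepsilon$, the $J_j$ have density $\rho/\Lambda_\varepsilon$ on (ε,∞), and the $\tau_j$ have law $P_0$ on Θ, all independently. Write $T=T(\mu)=\mu(\Theta)$. The ε-NGG process is μ/T, and the observations $X_1,\dots,X_n$ are modelled as a sample from $\int k(\cdot;\theta)\mu(d\theta)/T$.

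Each observation is allocated to an atom. The allocations induce a partition $\boldsymbol p$ of $\{1,\dots,n\}$ into K blocks of sizes $n_1,\dots,n_K$. Following James et al. (2009), add a variable U that is gamma(n,T) given μ. Set $Y=(\boldsymbol p,U)$ and $Z=(\varepsilon,\mu)$.

The sampler in Figure 1 of ABG, with σ and κ fixed and exact conditional draws, alternates between the posterior laws of Y given Z and of Z given Y. We use the following facts from their Propositions 1 and 4.

* Given ε, the prior density of Y is
$$
\frac{u^{n-1}}{\Gamma(n)}\,\frac{\Lambda_{\varepsilon,u}+K}{\Lambda_\varepsilon}\,e^{\Lambda_{\varepsilon,u}-\Lambda_\varepsilon}\prod_{j=1}^K\int_\varepsilon^\infty s^{n_j}e^{-us}\rho(s)\,ds. \tag{1}
$$
The likelihood multiplies this by a function of $\boldsymbol p$ alone.
* Given (Y,ε), the probability of j non-allocated atoms is proportional to $(K+j)\Lambda_{\varepsilon,u}^j/j!$. In particular,
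$$
\mathbb P(N>K\mid Y,\varepsilon)\le2\Lambda_{\varepsilon,u},\qquad \mathbb E(N-K\mid Y,\varepsilon)\le1+\Lambda_{\varepsilon,u}. \tag{2}
$$
* Given also N, the jumps are independent with densities proportional to $s^{n_j}e^{-us}\rho(s)$ on (ε,∞). Here $n_j=0$ for a non-allocated atom.

From now on $\mathbb P$ and $\mathbb E$ refer to the posterior, and $\mathbb E_0$ to the prior. The Y-chain and the Z-chain are reversible, have nonnegative spectrum, and have the same spectral gap (Liu et al., 1994). The reciprocal of the gap is the *relaxation time*
$$
t_{\rm rel}=\sup_h\frac{\operatorname{Var}h(Y)}{\mathbb E\operatorname{Var}(h(Y)\mid Z)}=\sup_h\frac{\operatorname{Var}h(Z)}{\mathbb E\operatorname{Var}(h(Z)\mid Y)}. \tag{3}
$$

We make three assumptions.

**(A1)** $\Theta\subset\mathbb R^d$ is compact with diameter $D_\Theta>0$. For some $a_0,d_0>0$, every ball of radius ϱ≤1 centred in Θ has $P_0$-mass at least $a_0\varrho^{d_0}$.

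**(A2)** $k(x;\theta)=k_0(x)\exp\{\theta\cdot\mathbf t(x)-A(\theta)\}$, with $k_0>0$ and A Lipschitz on Θ.

**(A3)** $n^{-1}\sum_i\exp\{2D_\Theta|\mathbf t(X_i)|\}\le H$ for a constant H.

The data need not be random or come from the model. The assumptions cover bounded data with Gaussian location-scale kernels, when the normal-inverse-gamma base measure is restricted to compact intervals of means and variances. They also cover, almost surely, sub-Gaussian samples with Gaussian location kernels on a compact box.

The constants C and $n_0$ depend only on σ, κ, the quantities in (A1)–(A3), and δ when ε is uniform on (0,δ).

Let $k_i(\theta)=k(X_i;\theta)/\max_\Theta k(X_i;\cdot)$ and $f_i(\mu)=\int k_i\,d\mu$. The assumptions give numbers $B_i$ with
$$
B_i^{-1}\le k_i\le1,\qquad\sum_iB_i^2\le Cn,\qquad\operatorname{Lip}(\log k_i)\le C\log n. \tag{4}
$$
Let $\phi(\theta)\in\mathbb R^r$ list the constant 1 and the functions $e^{-A(\theta)}\theta^\alpha$ with $|\alpha|\le C\log n$, so that $r\le C(\log n)^d$. Put $\Phi(\mu)=\int\phi\,d\mu$. Since $|\mathbf t(X_i)|\le C\log n$, Taylor's formula approximates each $k_i$ uniformly within $n^{-4}$ by a linear function of φ. Thus, for nonzero measures and $n\ge n_0$,
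$$
\Phi(\mu)=\Phi(\mu')\ \Longrightarrow\ T(\mu)=T(\mu')\ \text{ and }\ |f_i(\mu)/f_i(\mu')-1|\le n^{-2}\ \text{ for all }i. \tag{5}
$$

## 3 The relaxation time

**Theorem 1.** *Assume (A1)–(A3) and $n\ge n_0$. Let ε∈(0,1] be deterministic, possibly depending on n, and put $L=\log(n/\varepsilon)$. Then*
$$
2\sqrt{n\varepsilon}-CL\ \le\ \log t_{\rm rel}\ \le\ 2\sqrt{n\varepsilon}+C\min\{n\varepsilon,\varepsilon^{-\sigma}\}+CL^{2d+3}.
$$

For constant ε the error is polylogarithmic. More generally, $\log t_{\rm rel}\sim2\sqrt{n\varepsilon}$ whenever $\varepsilon n^{1/(1+2\sigma)}\to\infty$. If 1/ε is bounded by a power of n, then $t_{\rm rel}\le\exp\{(\log n)^{O(1)}\}$ holds if and only if $n\varepsilon\le(\log n)^{O(1)}$.

**Theorem 2.** *Assume (A1)–(A3) and $n\ge n_0$. Let ε have the uniform prior on (0,δ), with δ∈(0,1] fixed. Put $L=\log n$ and*
$$
\beta_n=\min_{\varepsilon>0}\{2\sqrt{n\varepsilon}+\Lambda^*_\varepsilon\}=\Big(2+\frac1\sigma\Big)\Big(\frac{\kappa n^\sigma}{\Gamma(1-\sigma)}\Big)^{1/(1+2\sigma)}.
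$$
*Then $\beta_n-CL\le\log t_{\rm rel}\le\beta_n+CL^{2d+3}$.*

The minimum is attained at $\varepsilon_n^*=(c^2/n)^{1/(1+2\sigma)}$.

A long relaxation time could be caused by states of negligible posterior probability. For constant ε, the next result shows that the number of clusters is just as slow in equilibrium, to leading order. Let $\tau(K)=1+2\sum_{t\ge1}\operatorname{Corr}(K^{(0)},K^{(t)})$ be its integrated autocorrelation time in the stationary chain.

**Theorem 3.** *Assume (A1)–(A3) and let ε∈(0,1] be constant. With C and $n_0$ also depending on ε, for $n\ge n_0$,*
$$
|\log\tau(K)-2\sqrt{n\varepsilon}|\le Cn^{1/3}(\log n)^{2d}.
$$

The upper bounds also control convergence in total variation. By (1) and (4), the posterior density of Y is at least $e^{-CnL}$ when u∈[1,2]. Start from any partition, with U uniform on [1,2]. The usual $L^2$ bound then puts the chain within 1/4 of equilibrium after $CnL\,t_{\rm rel}$ iterations.

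## 4 Lower bounds

Draw Z from the posterior conditioned on N=1. Let $p_{\rm esc}$ be the probability that N≥2 after one iteration.

**Proposition 1.** *The probability $p_{\rm esc}$ does not depend on the data, the kernel or $P_0$. For deterministic ε≤1,*
$$p_{\rm esc}\le2e\Lambda^*_\varepsilon e^{-2\sqrt{n\varepsilon}}.$$
*Under the uniform prior, $p_{\rm esc}\le n^Ce^{-\beta_n}$ for $n\ge n_0$.*

*Proof.* On {K=1} the likelihood contributes a constant factor to the law of (U,ε,N), which proves the first claim. Since $T+\varepsilon+n\varepsilon/(T+\varepsilon)\ge2\sqrt{n\varepsilon}$,
$$
\mathbb E(e^{-U\varepsilon}\mid Z)=(1+\varepsilon/T)^{-n}\le e^{-n\varepsilon/(T+\varepsilon)}\le e^{1+T-2\sqrt{n\varepsilon}}. \tag{6}
$$
For deterministic ε we have $\mathbb E(e^T\mid N=1)=\Lambda^*_\varepsilon/\Lambda_\varepsilon$. Now (2) and (6) give the first bound.

For random ε, let $a_1(u)$ and $a_2(u)$ be the prior densities of U on the events {N=1} and {K=1, N≥2}. Then
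$$
p_{\rm esc}=\frac{\int a_1a_2/(a_1+a_2)}{\int a_1}\le C\int\min(a_1,a_2).
$$
Use (1), the inequality $e^x(1+x)-1\le2xe^x$, and $\int_0^\infty s^ne^{-us}\rho(s)\,ds=c\,\Gamma(n-\sigma)v^{\sigma-n}$. They give
$$
a_1(u)\le Ce^{-n/v},\qquad a_2(u)\le C\sup_{\varepsilon\le\delta}e^{-n/v-u\varepsilon-\psi_\varepsilon(u)},
$$
where $\psi_\varepsilon(u)=\Lambda_\varepsilon-\Lambda_{\varepsilon,u}$ is decreasing in ε.

If $v\le n/\beta_n$, then $a_1(u)\le Ce^{-\beta_n}$. Suppose $v>n/\beta_n$, and define $\varepsilon_1$ by $\Lambda^*_{\varepsilon_1}=\beta_n$. Then $u\varepsilon_1\ge\beta_n/C$, so $\Lambda_{\varepsilon_1,u}\le C$. For $\varepsilon\ge\varepsilon_1$,
$$
n/v+u\varepsilon+\psi_\varepsilon(u)\ge2\sqrt{n\varepsilon}+\Lambda^*_\varepsilon-C\ge\beta_n-C.
$$
For $\varepsilon<\varepsilon_1$ we have $\psi_\varepsilon(u)\ge\psi_{\varepsilon_1}(u)\ge\beta_n-C$. Hence $\min(a_1,a_2)\le Ce^{-\beta_n}$ everywhere.

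Finally, take $u_1=2(n+\beta_n)/\varepsilon_1\le n^C$. Splitting according to whether $\varepsilon<\varepsilon_1$,
$$
\int_{u_1}^\infty a_1\le e^{-\Lambda_{\varepsilon_1}}+2^ne^{-u_1\varepsilon_1/2}\le Ce^{-\beta_n}.\qquad\square
$$

Proposition 1 does not use (A1)–(A3). For example, one Galaxy experiment in ABG has n=82, ε=1, σ=0.4 and κ=0.45. There it gives $p_{\rm esc}<6\times10^{-8}$.

*Proof of the lower bounds in Theorems 1 and 2.* Taking $h(Z)=\mathbb I\{N=1\}$ in (3) gives $t_{\rm rel}\ge\mathbb P(N\ge2)/p_{\rm esc}$.

The prior odds of N=2 against N=1 are bounded below. Restrict the second location to lie within $1/(Cn\log n)$ of the first. By (A1) this has probability at least $n^{-C}$, and by (4) the likelihood is then at least 1/e times that of the first atom alone. Thus $\mathbb P(N\ge2)\ge n^{-C}$, and Proposition 1 applies. □

*Proof of Theorem 3, given Theorem 1.* The upper bound follows from $\tau(K)\le2t_{\rm rel}$.

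For the lower bound, let $\hat P$ maximize $\mathcal L(P)=\prod_if_i(P)$ over probability measures on Θ. The first-order condition is $\sum_ik_i(\theta)/f_i(\hat P)=n$ on the support of $\hat P$. By Carathéodory's theorem, some P′ on at most r points of this support has $\Phi(P')=\Phi(\hat P)$.

For j∈{r,r+1}, list these points, with repetitions, as $\theta_1,\dots,\theta_j$. Put
$$
P''=(1-jn^{-1/3})P'+n^{-1/3}\sum_{l\le j}\delta_{\theta_l}.
$$
The numbers $\zeta_i=f_i(P'')/f_i(\hat P)-1$ sum to zero. By (4) and (5), they satisfy $\zeta_i\ge-1/2$ and $|\zeta_i|\le CB_irn^{-1/3}$. Therefore $\log\mathcal L(P'')\ge\log\mathcal L(\hat P)-Cr^2n^{1/3}$.

The measure $2n^{1/3}P''$ can be written with j jumps, each at least 2. Require μ to have j atoms, with jumps and locations within $n^{-3}$ of these. This event has prior probability at least $\exp\{-2n^{1/3}-Cr\log n\}$, and on it $\mathcal L(\mu/T)\ge\mathcal L(P'')/e$. Hence
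$$
\mathbb E_0[\mathcal L(\mu/T);N=j]\ge e^{-\Delta_n}\mathcal L(\hat P),\qquad\Delta_n=Cn^{1/3}(\log n)^{2d}.
$$
It follows that $\mathbb P(N=j)\ge e^{-\Delta_n}$ for j=r and j=r+1. It also follows that
$$
\mathbb Ee^T\le e^{\Delta_n}\mathbb E_0e^T=e^{\Delta_n}(\Lambda^*_\varepsilon/\Lambda_\varepsilon)e^{\Lambda^*_\varepsilon-\Lambda_\varepsilon}.
$$
By (2) and (6), $\mathbb P(N>K)\le Ce^{\Delta_n-2\sqrt{n\varepsilon}}$. In particular $\operatorname{Var}K\ge e^{-\Delta_n}/8$.

Two successive values of K can differ only if one of them is smaller than the intervening N. So $\mathbb E(K^{(1)}-K^{(0)})^2\le2n^2\,\mathbb P(N>K)$. The spectral theorem and Jensen's inequality give
$$
\tau(K)\ge\frac1{1-\operatorname{Corr}(K^{(0)},K^{(1)})}=\frac{2\operatorname{Var}K}{\mathbb E(K^{(1)}-K^{(0)})^2},
$$
and the claim follows. □

## 5 A discrete description of the posterior

The two upper bounds are proved together, with L as in the relevant theorem. A quantity is *polynomial* if it is at most $e^{CL}$. We write $a\preceq b$ if $a\le b\exp(CL^{2d+3})$.

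Fix a square-integrable h(Y), and put $\tilde h(Z)=\mathbb E(h\mid Z)$ and $\mathcal E=\mathbb E(h-\tilde h)^2$. We must bound Var h in terms of $\mathcal E$.

Set $c_0=(1-\sigma)/8$. The Appendix fixes a large constant $C_0$, a threshold $\varepsilon_0$, and an interval $I=[u_-,u_+]\supset[1/(2C_0),2n/\varepsilon_0]$. The numbers $1/\varepsilon_0$, $1/u_-$ and $u_+$ are polynomial. In Theorem 1 we have $\varepsilon_0=\varepsilon$, and in Theorem 2 we have $\varepsilon_0\le\varepsilon_n^*/2$.

Choose a sufficiently small mesh η, with 1/η polynomial, such that ε (in Theorem 2, δ) is a multiple of η. Let $\Theta_\eta$ be a maximal η-separated subset of Θ. Let $p_\theta$ be the $P_0$-mass of the Voronoi cell of $\theta\in\Theta_\eta$. By (A1), $1/p_\theta$ is polynomial.

A *slice* is a pair (ε,u) of multiples of η with u∈I. Here ε is the given threshold in Theorem 1, and ranges over $[\varepsilon_0,\delta]$ in Theorem 2. There are polynomially many slices.

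An *atom* of the slice is a pair a=(s,θ), with s≥ε a multiple of η and $\theta\in\Theta_\eta$. A *configuration* ξ is a finite multiset of atoms, with multiplicities $\xi_a$. We also regard ξ as the measure $\sum s\delta_\theta$. Define
$$
\lambda_a=c\eta s^{-1-\sigma}p_\theta,\qquad\bar\Lambda_\varepsilon=\sum_a\lambda_a=\Lambda^*_\varepsilon+O(1),\qquad W(\xi)=\prod_a\frac{\lambda_a^{\xi_a}}{\xi_a!},
$$
$$
\ell(\mu)=\sum_i\log f_i(\mu)-vT(\mu).
$$
The function ℓ is concave.

A *site* is a triple z=(ε,u,ξ) with ξ nonempty and $T(\xi)\le2C_0n$. The site, or its configuration, is *regular* if $c_0n/v\le T(\xi)\le C_0n$.

The *box* of z is the following event. The threshold lies in (ε−η,ε], the variable U lies in (u,u+η], and the atoms of μ can be matched with the atoms (s,θ) of ξ so that each jump lies in (s,s+η] and each location in the cell of θ. Boxes are disjoint. Put $\mathcal E(z)=\mathbb E[(h-\tilde h)^2;\text{ box of }z]$, so that $\sum_z\mathcal E(z)\le\mathcal E$.

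Take as reference measure the product of the prior of ε, Lebesgue measure for U, and $\sum_N\frac1{N!}\prod_jdJ_j\,P_0(d\tau_j)$. The joint posterior density of Z, U and the allocations $j_1,\dots,j_n$ is proportional to
$$
\frac{N}{\Lambda_\varepsilon}e^{-\Lambda_\varepsilon}U^{n-1}e^{-(1+U)T}\prod_jcJ_j^{-1-\sigma}\prod_iJ_{j_i}k_i(\tau_{j_i}).
$$
Its logarithm has a polynomial Lipschitz constant on each box, bounded independently of η. For small η it therefore varies by at most one there.

Consequently, on the box of z, the posterior law of (Z,Y) lies within polynomial factors of
$$
w(z)\,\alpha_{\varepsilon,\xi}\otimes\nu_{u,\xi},\qquad w(z)=\mathcal N e^nu^ne^{-\bar\Lambda_\varepsilon}W(\xi)e^{\ell(\xi)}. \tag{7}
$$
Here $\mathcal N$ does not depend on z, and $\alpha_{\varepsilon,\xi}$ is the normalized reference measure of Z on the box. Under $\nu_{u,\xi}$, U is uniform on (u,u+η], and $\boldsymbol p$ is generated by allocating each i to an atom (s,θ) of ξ with probability proportional to $sk_i(\theta)$.

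Set $g(z)=\int h\,d\nu_{u,\xi}$. Note that g(z) does not depend on the coordinate ε.

**Lemma 1.** *For every real $g_*$,*
$$\operatorname{Var}h\preceq\mathcal E+\sum_{z\ \mathrm{regular}}w(z)(g(z)-g_*)^2.$$

The proof is in the Appendix. The next lemma is where the cost of a birth enters.

**Lemma 2.** *Let the sites z and z′ differ by one of the following moves: (i) any change of u; (ii) a change of one jump by η; (iii) the addition or deletion of an atom with jump ε. Then*
$$
(g(z)-g(z'))^2\preceq\iota\,\frac{\mathcal E(z)+\mathcal E(z')}{\min\{w(z),w(z')\}},
$$
*where ι=1 for (i) and (ii), and $\iota=e^{v\varepsilon}$ for (iii).*

*Proof.* Suppose that on the box of a site z″ the posterior dominates $b\,\alpha\otimes\nu$, where α and ν are probability measures. Jensen's inequality gives
$$\Big(\int h\,d\nu-\int\tilde h\,d\alpha\Big)^2\le\mathcal E(z'')/b.$$
By (7), this compares g at each site with the average of $\tilde h$ on its box. In case (i) the two sites have the same α, which proves the claim.

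In case (ii), $\nu_{u,\xi'}\ge\nu_{u,\xi}/C$. So both g(z) and g(z′) can be compared with $\int\tilde h\,d\alpha_{\varepsilon,\xi'}$.

In case (iii), let ξ′ be the larger configuration. Restricting to allocations that leave the new atom empty gives $\nu_{u,\xi'}\ge\prod_i\{f_i(\xi)/f_i(\xi')\}\,\nu_{u,\xi}$. Moreover,
$$
w(z')\prod_i\frac{f_i(\xi)}{f_i(\xi')}=w(z)\frac{W(\xi')}{W(\xi)}e^{-v\varepsilon}\ge w(z)e^{-v\varepsilon-CL}.
$$
Conclude as in case (ii). □

## 6 Mixing within a slice

Call a slice *fast* if $v\le2\sqrt{n/\varepsilon}$. In this section we fix a slice and write w(ξ), g(ξ) and $\mathcal E(\xi)$.

Let $m=\lceil CL\rceil$ with C large, and put $R=(2r+1)m\le CL^{d+1}$. Two configurations are *close* if they differ by at most 20R additions and deletions of atoms. Among configurations of polynomial mass there are polynomially many possible atoms, and one addition changes W by at most a polynomial factor. Among such configurations, therefore,
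$$
\text{close }\xi,\xi'\text{ satisfy }W(\xi)\preceq W(\xi'),\quad\text{and the number of }\xi'\text{ close to a given }\xi\text{ is }\preceq1. \tag{8}
$$

Our paths pass through measures with a few forbidden jump sizes, which must be rounded. Given a finite list of locations in $\Theta_\eta$, identify a vector $\mathbf s\ge0$ of jumps with the corresponding measure. It is a configuration when all its coordinates lie in $\mathbb J=\{0,\varepsilon,\varepsilon+\eta,\dots\}$, where 0 means that the atom is absent.

**Lemma 3.** *In a fast slice, consider vectors with mass in $[c_0n/(2v),\,3C_0n/2]$.*

*(a) Suppose at most 2R coordinates of $\mathbf s$ lie outside $\mathbb J$. They can be rounded to adjacent points of $\mathbb J$ so that the resulting ξ satisfies $e^{\ell(\xi)}\succeq e^{\ell(\mathbf s)}$ and $T(\xi)=(1+o(1))T(\mathbf s)$.*

*(b) Suppose the configurations ξ and ξ′ differ in at most 4R coordinates, by at most 3ε in each. They are joined by polynomially many moves of types (ii) and (iii), affecting only these coordinates, along which $w\succeq\min\{w(\xi),w(\xi')\}$.*

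*Proof.* Let $\|\mathbf s'-\mathbf s\|_1\le12R\varepsilon$. Since the slice is fast,
$$R\varepsilon/T(\mathbf s)\le CR\sqrt{\varepsilon/n}\le CRe^{-L/2}=o(1).$$
By (4), the numbers $\zeta_i=f_i(\mathbf s')/f_i(\mathbf s)-1$ satisfy $|\zeta_i|\le CB_iR/\sqrt n$ and $1+\zeta_i\ge1/(2B_i)$. Thus
$$
0\le\ell(\mathbf s)+\nabla\ell(\mathbf s)\cdot(\mathbf s'-\mathbf s)-\ell(\mathbf s')=\sum_i\{\zeta_i-\log(1+\zeta_i)\}\le CL\sum_i\zeta_i^2\le CLR^2. \tag{9}
$$
For (a), round each coordinate in the direction that does not decrease the linear term.

For (b), linearize at ξ and move the coordinates monotonically, one at a time. Treat first those with $\partial_j\ell(\xi)(\xi'_j-\xi_j)\ge0$. The linear term then rises and afterwards falls, so it is never below the smaller of its end values. By (9), $\ell\ge\min\{\ell(\xi),\ell(\xi')\}-CLR^2$ along the path. Now use (8). □

The theorem of Hobby and Rice (1965) states that, for any q integrable functions on a bounded interval, some ±1-valued function with at most q sign changes is orthogonal to all of them. We need the following standard consequence.

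**Lemma 4.** *Let $a:(0,M]\to\mathbb R^q$ be integrable. There is a partition of (0,M] into sets $E_1,\dots,E_{2^m}$, each of length $2^{-m}M$ and with $\int_{E_l}a=2^{-m}\int a$, such that every $E_1\cup\dots\cup E_l$ has at most (q+1)m boundary points in (0,M).*

*Proof.* Applied to the coordinates of $(1,a)\mathbb I_E$, the theorem bisects any set E using at most q+1 new cuts. Bisect recursively to depth m, and order the leaves lexicographically. The union of the first l leaves is determined by the cuts made at the m ancestors of leaf l. □

To apply this to configurations, put $M=\lceil(2C_0n/\varepsilon_0+\bar\Lambda_{\varepsilon_0})^2\rceil$. A *word* x is a sequence of M letters, each an atom or a blank. Let [x] be the multiset of its atoms. Let q(x) be the product of $\lambda_a/M$ over its atoms, and put $\hat q(x)=q(x)/W([x])$. For a configuration ξ with N atoms,
$$
\sum_{x:[x]=\xi}\hat q(x)=\frac{M(M-1)\cdots(M-N+1)}{M^N}\le1. \tag{10}
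$$
The sum is at least 1/2 if ξ is regular, because then $N^2\le M$.

**Proposition 2.** *Let $\bar w$ be the total weight of the sites of a fast slice. Then*
$$
\sum_{\xi,\xi'\ \mathrm{regular}}w(\xi)w(\xi')(g(\xi)-g(\xi'))^2\preceq e^{v\varepsilon}\,\mathcal E\,\bar w.
$$

*Proof.* By (10), it is enough to bound the corresponding sum over words x,y with [x] and [y] regular, using the weights $w(x)=\hat q(x)w([x])$.

Apply Lemma 4 to the function equal to $(\Phi(x_j),\Phi(y_j))$ on (j−1,j], treating a blank as the zero measure. For $0\le l\le2^m$, let $\gamma_j$ be the length of $(E_1\cup\dots\cup E_l)\cap(j-1,j]$. At most R of the $\gamma_j$ lie strictly between 0 and 1. Define vectors on the combined list of atoms of x and y by
$$
\mathbf s^l=\sum_j\{(1-\gamma_j)x_j+\gamma_jy_j\},\qquad\bar{\mathbf s}^l=\sum_j\{\gamma_jx_j+(1-\gamma_j)y_j\}.
$$
With $t=l2^{-m}$, we have $\Phi(\mathbf s^l)=(1-t)\Phi([x])+t\Phi([y])$. The same holds for $\bar{\mathbf s}^l$ with t replaced by 1−t. So (5) and concavity give
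$$
\ell(\mathbf s^l)+\ell(\bar{\mathbf s}^l)\ge\ell([x])+\ell([y])-1.
$$
Round these vectors to $\xi^l$ and $\bar\xi^l$ by Lemma 3(a). Then $\xi^0=[x]$ and $\xi^{2^m}=[y]$.

Let $x^l,y^l$ be the words obtained from x,y by exchanging the letters in the positions $F=\{j:\gamma_j=1\}$. Then $q(x^l)q(y^l)=q(x)q(y)$. Also, $\xi^l$ and $\bar\xi^l$ differ from $[x^l]$ and $[y^l]$ by at most 3R additions and deletions. By (8),
$$
w(x)w(y)\preceq\hat q(x^l)\,\hat q(y^l)\,w(\xi^l)\,w(\bar\xi^l). \tag{11}
$$

Choose m so large that $2^{-m}MC_0n\le\eta$. Then Lemma 3(b) applies to $\xi^l$ and $\xi^{l+1}$. For a configuration ξ, let $\mathcal E^+(\xi)$ and $w^+(\xi)$ be the sums of $\mathcal E(\cdot)$ and w over the sites of the slice that are close to ξ. The whole path has polynomial length, so Lemma 2 and Cauchy–Schwarz give
$$
(g([x])-g([y]))^2\preceq e^{v\varepsilon}\sum_l\frac{\mathcal E^+([x^l])}{w(\xi^l)}.
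$$
Together with (11), this yields
$$
w(x)w(y)(g([x])-g([y]))^2\preceq e^{v\varepsilon}\sum_l\hat q(x^l)\mathcal E^+([x^l])\;\hat q(y^l)w^+([y^l]).
$$

The pair (x,y) can be recovered from $(x^l,y^l,F)$. The set F is a union of at most R+1 integer intervals, so the number of possible pairs (l,F) is ⪯1. Sum over x,y and use (10). By (8), the sums of $\mathcal E^+$ and $w^+$ over configurations of mass at most $2C_0n$ are $\preceq\mathcal E$ and $\preceq\bar w$. □

We next compute the weight of a slice. For $b\in(0,\infty)^n$ put $D_b(\theta)=\sum_ib_ik_i(\theta)$, and let $\mathcal B=\{b:D_b\le1\text{ on }\Theta_\eta\}$. Define
$$
\Psi_\varepsilon(\omega)=c\eta\sum_{s\in\eta\mathbb N,\ s\ge\varepsilon}s^{-1-\sigma}(1-e^{-s\omega}),
$$
$$
G(\varepsilon,u)=n\log\frac uv+\min_{b\in\mathcal B}\Big\{-\sum_i\log b_i-\sum_\theta p_\theta\Psi_\varepsilon\big(v(1-D_b(\theta))\big)\Big\}. \tag{12}
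$$

**Proposition 3.** *Every slice has $\bar w\le\mathcal Ne^{G(\varepsilon,u)}$. In a fast slice, the configurations with $n/(4v)\le T(\xi)\le C_0n$ have total weight $\succeq\mathcal Ne^{G(\varepsilon,u)}$.*

*Proof.* The minimum in (12) is attained, because $\mathcal B$ and $\Psi_\varepsilon$ are bounded and $-\log b_i\to\infty$ as $b_i\to0$. Let b be a minimizer and put $\omega_\theta=v(1-D_b(\theta))$. Since $\Psi_\varepsilon'(0+)=\infty$, all $\omega_\theta$ are positive: otherwise slightly shrinking b would lower the objective.

Define $\tilde W$ and $\tilde\Lambda$ like W and $\bar\Lambda_\varepsilon$, with $\lambda_a$ replaced by $\tilde\lambda_a=\lambda_ae^{-s\omega_\theta}$. Let
$$
\chi(\mu)=\sum_i\{\log(vb_if_i(\mu))-vb_if_i(\mu)+1\}\le0.
$$
Then
$$
\ell(\mu)=\chi(\mu)-n-\sum_i\log(vb_i)-\int\omega_\theta\,\mu(d\theta),\qquad w(\xi)=\mathcal Ne^G\,e^{-\tilde\Lambda}\tilde W(\xi)\,e^{\chi(\xi)}. \tag{13}
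$$
The first claim follows because $e^{-\tilde\Lambda}\tilde W$ is a probability distribution.

For the second claim, put $\bar\mu=\sum_\theta p_\theta\Psi'_\varepsilon(\omega_\theta)\delta_\theta$. The first-order conditions for b are $vb_if_i(\bar\mu)=1$. Summing over i gives
$$vT(\bar\mu)=n+\sum_\theta p_\theta\omega_\theta\Psi'_\varepsilon(\omega_\theta).$$
Since $\omega\Psi'_\varepsilon(\omega)\le\kappa\omega^\sigma$, we obtain $n/v\le T(\bar\mu)\le n+\kappa$. Also $\Psi'_\varepsilon(\omega)\ge\omega^{\sigma-1}/C$ for ω≤1/4. As $1/p_\theta$ is polynomial, so is $1/\omega_\theta$.

Draw $2^mM$ independent letters, with probabilities proportional to 1 for the blank and to $\tilde\lambda_a/M$ for the atom a. Let $\hat\mu$ be $2^{-m}$ times their sum. Its mean is $\bar\mu/(1+\tilde\Lambda/M)$, where $\tilde\Lambda/M\le1/n$. Each letter has polynomial second moment, and $s\omega_\theta>t$ has probability at most $e^{-t}$. Take the constant in m large. By Chebyshev's inequality and a union bound, with probability at least 1/2:

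* $T(\hat\mu)/T(\bar\mu)$ and all the ratios $f_i(\hat\mu)/f_i(\bar\mu)$ are 1+O(1/n);
* every letter has $s\omega_\theta\le CL$, and so has a polynomial jump.

On this event, apply Lemma 4 on $(0,2^mM]$ to the values of Φ at the letters. Let $\gamma_j$ be the length of $E_1\cap(j-1,j]$, so that $\sum_j\gamma_j=M$. Multiply the jth jump by $\gamma_j$ to obtain a vector $\mathbf s$. Then $\Phi(\mathbf s)=\Phi(\hat\mu)$, and (5) gives $\chi(\mathbf s)\ge-C$. Round $\mathbf s$ to ξ by Lemma 3(a). We have $n/(4v)\le T(\xi)\le C_0n$.

Choose a set F of M positions with $\{\gamma_j=1\}\subset F\subset\{\gamma_j>0\}$, and let x be the word in these positions. The measures $\mathbf s$ and [x] differ in at most R letters, so their integrals of $\omega_\theta$ differ by at most CRL. By (8) and (13),
$$
\xi\text{ is close to }[x],\qquad w(\xi)\succeq\mathcal Ne^Ge^{-\tilde\Lambda}\tilde W([x]). \tag{14}
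$$

Call a word *good* if all its letters have $s\omega_\theta\le CL$ and (14) holds for some ξ in the required mass range. We have shown that, with probability at least 1/2, some union F of at most 2R+1 integer intervals carries a good word. The number of such F is ⪯1, and each fixed F carries M independent letters. Hence a word of independent letters is good with probability ⪰1.

By (10) and $\tilde\Lambda^2\le M$, such a word has multiset ξ′ with probability at most
$$(1+\tilde\Lambda/M)^{-M}\tilde W(\xi')\le e^{1-\tilde\Lambda}\tilde W(\xi').$$
Sum (14) over the multisets of good words. By (8), each ξ is used ⪯1 times, which proves the claim. □

## 7 Upper bounds

Let $\bar g(\varepsilon,u)$ be the w-weighted mean of g over the regular sites of a fast slice. Propositions 2 and 3 give
$$
\sum_{\xi\ \rm regular}w(\varepsilon,u,\xi)\{g(\varepsilon,u,\xi)-\bar g(\varepsilon,u)\}^2\preceq e^{v\varepsilon}\mathcal E. \tag{15}
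$$

Consider two fast slices that differ by η in one coordinate. Take the configurations in the second claim of Proposition 3 for one of them, choosing the slice with the larger threshold if the thresholds differ. These configurations are regular in both slices and have comparable weights there. A change of ε leaves g unchanged, and a change of u is covered by Lemma 2.

Average over these configurations and apply (15) in both slices. The squared difference of the two means is then $\preceq e^{v\varepsilon}\mathcal E/(\mathcal Ne^G)$. Thus, along any path of adjacent fast slices without repetitions,
$$
(\bar g_{\rm start}-\bar g_{\rm end})^2\preceq\frac{\mathcal E}{\mathcal N}\exp\Big\{\max_{\rm path}v\varepsilon-\min_{\rm path}G\Big\}. \tag{16}
$$

Large values of u remain. From these we raise the total mass without creating any atom.

**Lemma 5.** *For any grid point $u_*\in[1,n/\varepsilon_0]$ and any real $g_*$,*
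$$
\operatorname{Var}h\preceq e^{n/u_*}\Big\{\mathcal E+\sum_{z\ \mathrm{regular},\ u\le u_*}w(z)(g(z)-g_*)^2\Big\}.
$$

*Proof.* Let z=(ε,u,ξ) be regular, and let $u_\xi$ be n/T(ξ) rounded down to the grid. Since $u^ne^{-uT}$ is maximal at u=n/T, replacing u by $u_\xi$ lowers the weight by at most a constant factor. The new weight is within a constant factor of
$$
\mathcal Nn^ne^{-\bar\Lambda_\varepsilon}\,W(\xi)\,e^{-T(\xi)}\prod_i\frac{f_i(\xi)}{T(\xi)}. \tag{17}
$$

By Carathéodory's theorem, some measure $\mu'$ carried by at most r atoms of ξ has $\Phi(\mu')=\Phi(\xi)$. Follow $\xi+t\mu'$ as t increases from zero, raising these jumps in steps of η and resetting u as above after each step. Stop as soon as $T\ge n/u_*$, which may be at once. The final site z′ is regular and has $u\le u_*$.

By (5) and the choice of η, the product in (17) changes by a bounded factor. All configurations visited are close to ξ. Hence every site on the path has weight $\succeq e^{-n/u_*}w(z)$.

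The path has polynomial length and uses only moves (i) and (ii). By (8), each site lies on ⪯1 such paths. Lemma 2 therefore gives
$$\sum_zw(z)(g(z)-g(z'))^2\preceq e^{n/u_*}\mathcal E.$$
The same counting bounds $\sum_zw(z)(g(z')-g_*)^2$, in the sense of ⪯, by $e^{n/u_*}$ times the sum in the statement. Apply Lemma 1. □

Put $G_0=\min_{\mathcal B}\{-\sum_i\log b_i\}$ and $\bar G(u)=G_0+n\log(u/v)$. It is immediate from (12) that
$$
\bar G(u)-\bar\Lambda_\varepsilon\le G(\varepsilon,u)\le\bar G(u),\qquad\bar G\text{ is increasing},\qquad G\text{ is nondecreasing in }\varepsilon. \tag{18}
$$
Below, all choices of $u_*$ and $\varepsilon_*$ are rounded to the grid. This changes exponents by O(1).

*Proof of the upper bound in Theorem 1.* Take $u_*=\sqrt{n/\varepsilon}$ and $g_*=\bar g(\varepsilon,u_*)$. All slices with $u\le u_*$ are fast. By (18), G stays above $G(\varepsilon,u)-\bar\Lambda_\varepsilon$ on the path from u to $u_*$.

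By (15), (16) and Proposition 3, each slice contributes $\preceq e^{u_*\varepsilon+\bar\Lambda_\varepsilon}\mathcal E$ to the sum in Lemma 5. Therefore
$$
\log t_{\rm rel}\le n/u_*+u_*\varepsilon+\bar\Lambda_\varepsilon+CL^{2d+3}\le2\sqrt{n\varepsilon}+C\varepsilon^{-\sigma}+CL^{2d+3}.
$$

It remains to treat the case $n\varepsilon\le\varepsilon^{-\sigma}$, in which $\varepsilon\le n^{-1/2}$. We have
$$
\frac d{d\omega}\{\omega\Psi'_\varepsilon(\omega)\}=c\omega^{\sigma-1}\cdot\eta\omega\sum_{s\ge\varepsilon}(s\omega)^{-\sigma}(1-s\omega)e^{-s\omega}.
$$
As εω→0, the Riemann sum on the right converges, uniformly in η≤ε, to
$$\int_0^\infty x^{-\sigma}(1-x)e^{-x}dx=\sigma\Gamma(1-\sigma)>0.$$
So there is $c_\sigma>0$ such that $\Psi_\varepsilon(\omega)$ is convex in log ω for $\omega\le c_\sigma/\varepsilon$.

The function $n\log(1-1/v)$ is concave in log v, and a minimum of concave functions is concave. By (12), G(ε,u) is therefore concave in log v for $v\le c_\sigma/\varepsilon$.

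Take $1+u_*=\min\{\sqrt{n/\varepsilon},\,c_\sigma/\varepsilon\}$, rounding down. Let $\hat u$ maximize G(ε,·) over the slices with $u\le u_*$, and take $g_*=\bar g(\varepsilon,\hat u)$. Now G never decreases on the path from u to $\hat u$, and $v\varepsilon\le c_\sigma$. Each slice thus contributes $\preceq\mathcal E$ in Lemma 5. Since $n/u_*\le C(1+n\varepsilon)$, we obtain $\log t_{\rm rel}\le Cn\varepsilon+CL^{2d+3}$. □

*Proof of the upper bound in Theorem 2.* Take $\varepsilon_*=\varepsilon_n^*$, $u_*=\sqrt{n/\varepsilon_*}$ and $g_*=\bar g(\varepsilon_*,u_*)$. Slices with $\varepsilon\le\varepsilon_*$ and $u\le u_*$ are fast. We claim that every slice with $u\le u_*$ contributes
$$\preceq\exp\{u_*\varepsilon_*+\bar\Lambda_{\varepsilon_*}\}\,\mathcal E \tag{19}$$
to the sum in Lemma 5.

If $\varepsilon\le\varepsilon_*$, first raise ε to $\varepsilon_*$ and then raise u to $u_*$. By (18), G stays above $G(\varepsilon,u)-\bar\Lambda_{\varepsilon_*}$. So (15), (16) and Proposition 3 give (19).

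If $\varepsilon>\varepsilon_*$, every regular configuration of the slice is also regular in $(\varepsilon_*,u)$, with the same value of g. Moreover $w(\varepsilon,u,\xi)\le e^{\bar\Lambda_{\varepsilon_*}}w(\varepsilon_*,u,\xi)$. By (15), the weighted sum of squares around $\bar g(\varepsilon_*,u)$ satisfies (19). The slice has weight at most $\mathcal Ne^{\bar G(u)}$, and (16) and (18) give
$$
\mathcal Ne^{\bar G(u)}\{\bar g(\varepsilon_*,u)-g_*\}^2\preceq\exp\{u_*\varepsilon_*+\bar\Lambda_{\varepsilon_*}\}\,\mathcal E.
$$
This proves the claim. Lemma 5 finishes the proof, since $n/u_*+u_*\varepsilon_*+\bar\Lambda_{\varepsilon_*}=\beta_n+O(1)$. □

## 8 Conclusions

Under (A1)–(A3), with a constant or uniformly distributed threshold, the leading exponent of the relaxation time depends only on the prior and the sample size. The data, and any multimodality they create, affect the relaxation time by at most a quasi-polynomial factor.

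This changes the comparison between thresholds. By (2), an iteration involves at most $n+1+\Lambda_\varepsilon$ atoms in expectation. Raising ε from 1/n to a constant therefore saves at most a polynomial factor per iteration, while the relaxation time grows from quasi-polynomial to $\exp\{(2+o(1))\sqrt{n\varepsilon}\}$. A uniform prior on ε gives mass of order 1/n to the favourable thresholds, yet the sampler remains stretched-exponentially slow.

Several questions are not settled here. The bounds of Theorem 1 do not match when ε lies between $\mathrm{polylog}(n)/n$ and order $n^{-1/(1+2\sigma)}$. We have not shown polynomial mixing at ε=1/n. The upper bounds do not cover the unrestricted normal-inverse-gamma base measure, although Proposition 1 does. Finally, we have not treated priors on σ and κ, which may lower the exponent in Theorem 2.

## APPENDIX: DETAILS ON THE REDUCTION TO REGULAR SITES

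We prove Lemma 1 in four steps.

**1. Conditional bounds on the jumps.** Condition on (Y,ε). By a likelihood ratio comparison, $J_j-\varepsilon$ is stochastically smaller than a gamma$(\max\{n_j,1\},v)$ variable. Using (2) and $\int_0^\infty s\rho(s)\,ds=\kappa$, we get
$$\mathbb E(T\mid Y,\varepsilon)\le2n+2+\kappa.$$
Also, vT is stochastically larger than a gamma(n−Kσ,1) variable. Finally, the logarithmic derivative of each jump density is at least −(v+2/ε), so the density itself is at most v+2/ε.

**2. The conditional law of a random threshold.** Let π(ε) be the density of ε given Y, and let Q be the survival function of gamma(1−σ,1). For ε<ε′≤δ, formula (1) gives
$$
\frac{\pi(\varepsilon)}{\pi(\varepsilon')}\le(1+\Lambda_{\varepsilon'})\,Q(v\varepsilon')^{-n}\exp\Big\{-\int_\varepsilon^{\varepsilon'}(1-e^{-us})\rho(s)\,ds\Big\}. \tag{20}
$$

First let $v\ge n^{C_1}$ and put $\varepsilon_2=100n/v$. Averaging (20) over $\varepsilon'\in[2\varepsilon_2,3\varepsilon_2]$ shows that, on $(0,\varepsilon_2]$,
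$$
\pi\le C\varepsilon_2^{-1-\sigma}\exp\{Cn^2-\varepsilon_2^{-\sigma}/C\}\le1,
$$
provided $C_1$ is large. Hence $\sqrt n\,\mathbb E(\varepsilon^{-1/2}\mid Y)\le\sqrt v/10+2\sqrt n$.

Next let $v\le v_1$, where $v_1$ is any polynomial bound, and put $\varepsilon_3=\delta n^{-1/(1-\sigma)}/(2v_1)$. For $\varepsilon'\le2\varepsilon_3$ we have $Q(v\varepsilon')^{-n}\le C$. Averaging (20) over $[\varepsilon_3,2\varepsilon_3]$ gives a polynomial bound for π on $(0,\varepsilon_3]$. So $\mathbb E(\varepsilon^{-1/2}\mid Y)$ is polynomial. Moreover, $\mathbb P(\varepsilon<\varepsilon_0\mid Y)\le1/10$ for a suitable $\varepsilon_0$ with $1/\varepsilon_0$ polynomial.

**3. The tails of U.** We use a discrete-time form of the Lyapunov argument of Bakry et al. (2008). Let $\mathsf P$ be the kernel of the Y-chain and $V=1+U^{1/2}+U^{-1}$. Since T≥ε, Steps 1 and 2 give, for either kind of threshold,
$$
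\mathsf PV\le1+\sqrt n\,\mathbb E(\varepsilon^{-1/2}\mid Y)+\frac{\mathbb E(T\mid Y)}{n-1}\le\frac V4+b_0,
$$
with $b_0\ge1$ polynomial.

Put $h_*=h-g_*$. For successive states Y,Y′ of the stationary chain,
$$2h_*(Y)h_*(Y')\le h_*(Y)^2\frac{V(Y')}{V(Y)}+h_*(Y')^2\frac{V(Y)}{V(Y')}.$$
Reversibility then gives $\mathbb E[h_*^2(1-\mathsf PV/V)]\le\mathcal E$. Therefore
$$
\operatorname{Var}h\le\mathbb Eh_*^2\le2\mathcal E+(2b_0+1)\,\mathbb E[h_*^2;V\le4b_0]. \tag{21}
$$

**4. Choice of the constants.** On $\{V\le4b_0\}$ we have $1/(4b_0)\le U\le16b_0^2$. For random ε, choose $\varepsilon_0\le\varepsilon_n^*/2$ by Step 2 with $v_1=1+16b_0^2$. Choose $C_0$ large. Let I contain $[1/(8b_0),16b_0^2]$ and $[1/(2C_0),2n/\varepsilon_0]$. Then choose η.

For every Y with $V\le4b_0$, Steps 1 and 2 and the bound (2) show that each of the following events has conditional probability at most 1/10:

* $\varepsilon<\varepsilon_0$;
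* $T>C_0n$;
* $vT<(1-\sigma)n/2$;
* $\varepsilon\ge\varepsilon_0$ and some jump lies in (ε,ε+η].

Outside these events, (Z,Y) lies in the box of a regular site. By (7),
$$
\mathbb E[h_*^2;V\le4b_0]\le2\sum_{z\ \rm regular}\mathbb E[h_*^2;\text{ box of }z]\preceq\sum_{z\ \rm regular}w(z)\{\operatorname{Var}_{\nu_{u,\xi}}h+(g(z)-g_*)^2\}.
$$
Again by (7), $w(z)\operatorname{Var}_{\nu_{u,\xi}}h\preceq\mathcal E(z)$. Substituting in (21) proves Lemma 1. □
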